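\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{condition}{Condition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\pr}{\operatorname{\mathsf{P}}}
\newcommand{\ex}{\operatorname{\mathsf{E}}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Normal}{\operatorname{N}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\tr}{\intercal}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Eta}{\mathbf{H}}
\newcommand{\bmeta}{{\bm\eta}}
\newcommand{\bbeta}{{\bm\beta}}
\newcommand{\btheta}{{\bm\theta}}
\newcommand{\ad}{\alpha_\dagger}
\newcommand{\bd}{\bbeta_\dagger}
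\newcommand{\bb}{{\bm b}}
\newcommand{\be}{{\bm e}_1}
\newcommand{\bx}{{\bm x}}
\newcommand{\bS}{{\bm S}}
\newcommand{\bW}{{\bm W}}
\newcommand{\bX}{{\bm X}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mJ}{\mathbf{J}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\Fi}{\mathcal{I}_{\bmeta_\dagger}}
\newcommand{\pto}{\xrightarrow{\pr}}
\newcommand{\dto}{\rightsquigarrow}

\title{An elementary proof of consistency and asymptotic normality for unrestricted Fr\'echet regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Reverbel and Segers recently showed that, in the Fr\'echet regression model with log-linear scale, every near-maximizer of the conditional likelihood over the full parameter space is consistent, without any moment assumption on the covariates. Their proof compactifies the parameter space and extends Wald's theorem to blocks of observations. We derive the same theorem from the inequality $e^u \ge 1+u$ and the law of large numbers for three sample means. These give an upper bound on the log-likelihood ratio that holds on the whole parameter space and, in suitable coordinates, decreases linearly with the distance to the true parameter. The bound also yields almost sure convergence, as well as asymptotic normality with finite second moments of the covariates in place of exponential moments.
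\end{abstract}

\section{Introduction}
\label{sec:introduction}

The Fr\'echet distribution is the limit law of normalized maxima of heavy-tailed variables. When the size of such maxima varies with observed circumstances, it is customary to let the logarithm of the scale be a linear function of covariates and to fit the model by maximum likelihood \citep{Coles2001}.

The large-sample theory of this procedure is recent. Extreme value likelihoods without covariates were treated by \citet{BucherSegers2017,BucherSegers2018}, and regression models with a compact parameter set by \citet{BucherSegersStaud2025}. \citet{ReverbelSegers2026} removed the compactness assumption in the following model. The pairs $(Y_i,\bX_i) \in (0,\infty)\times\reals^p$, $i \ge 1$, are independent and identically distributed (iid), with
\begin{equation}
  \label{eq:model}
  \pr(Y_i \le y \mid \bX_i = \bx)
  = \exp\bigl\{-\bigl(y\, e^{-\bbeta^\tr \bx}\bigr)^{-\alpha}\bigr\},
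  \qquad y > 0,
\end{equation}
for some $\bmeta = (\alpha,\bbeta)$ in $\Eta := (0,\infty)\times\reals^p$. Their main result is that, whenever $\bmeta$ is identifiable, the conditional maximum likelihood estimator (CMLE) over $\Eta$ is consistent, and so is every near-maximizer. They embed $\Eta$ in a compact space, extend the criterion to the boundary, establish semicontinuity, measurability and integrability of the extension, and prove a block version of the theorem of \citet{Wald1949} that applies to it. They obtain asymptotic normality when the covariates have an exponential moment.

Since the log-likelihood is concave in $(\alpha,\alpha\bbeta)$, one may hope for a shortcut through the theory of concave criteria \citep{Haberman1989,HjortPollard1993,Brunel2025}. The usual argument there upgrades pointwise convergence to locally uniform convergence, for which the limit must be finite near the true parameter. In the present model this can fail: with a single Cauchy covariate, the limit is $-\infty$ at every false value of $\bbeta$. One can still use concavity to move a near-maximizer into a compact ball and then invoke Wald's theorem \citep[Theorem~5.14]{vanderVaart2000}; epi-convergence \citep{Hess1996} is a related tool. That route rests on the Kullback--Leibler inequality and on the work inside Wald's theorem, namely the passage to the limit in local suprema and a covering argument.

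Here we give a direct proof that needs none of these ingredients. In coordinates $\btheta$ that place the true parameter at the origin, we show that the average log-likelihood ratio $L_n$ eventually satisfies
\[
  L_n(\btheta) \le 2t^2 - \kappa t \norm{\btheta}
  \qquad \text{for all } \btheta,
\]
where $\kappa > 0$ is a constant and $t \in (0,1]$ is fixed but arbitrary. A near-maximizer must then lie within $3t/\kappa$ of the origin, and consistency follows. The parameter is separated from the data before any limit is taken, so the ordinary law of large numbers is the only limit theorem involved. A choice of $t$ of order $n^{-1/2}$ in the underlying finite-sample inequality leads to asymptotic normality under second moments. No result of \citet{ReverbelSegers2026} is assumed.

Section~\ref{sec:framework} sets up the coordinates and the identifiability condition, and Section~\ref{sec:bound} states the bound. Consistency and asymptotic normality are the subjects of Sections~\ref{sec:consistency} and~\ref{sec:normality}, and Section~\ref{sec:conclusion} discusses the scope of the method. The proofs are in Appendices~\ref{app:framework}--\ref{app:normality}.

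Vectors are columns, $\norm{\cdot}$ is the Euclidean norm or the associated operator norm, and $\be$ is the first unit vector of $\reals^{1+p}$. A bar denotes a sample mean, as in $\bar Z_n = n^{-1}\sum_{i=1}^n Z_i$. We drop the index $i$ when speaking of a generic observation.

\section{Fr\'echet Regression Model in Centered Coordinates}
\label{sec:framework}

\subsection{The Objective Function}

Let $\bmeta_\dagger = (\ad,\bd)$ be the true parameter and put $g(u) := u - e^u$. Up to a term free of $\bmeta$, the average conditional log-likelihood is
\[
  M_n(\bmeta) := \ln\alpha + \frac1n \sum_{i=1}^n
  g\bigl(\alpha(\bbeta^\tr \bX_i - \ln Y_i)\bigr),
  \qquad \bmeta \in \Eta .
\]
Define
\[
  Z_i := \exp\bigl\{\ad(\bd^\tr \bX_i - \ln Y_i)\bigr\},
  \qquad
  \bW_i := \begin{pmatrix} \ln Z_i \\ \bX_i \end{pmatrix},
  \qquad
  \btheta = \begin{pmatrix} a \\ \bb \end{pmatrix}
  := \begin{pmatrix} \alpha/\ad - 1 \\ \alpha(\bbeta - \bd) \end{pmatrix}.
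\]
The map $\bmeta \mapsto \btheta$ is a homeomorphism from $\Eta$ onto $\Theta := (-1,\infty)\times\reals^p$ that sends $\bmeta_\dagger$ to $\bm 0$. It is a centered form of the classical parametrization $(\alpha,\alpha\bbeta)$ of location-scale regression \citep{Burridge1981,Pratt1981}. Both that parametrization and the variables $Z_i$ appear in \citet{ReverbelSegers2026}.

Because $\alpha(\bbeta^\tr\bX_i - \ln Y_i) = \ln Z_i + \btheta^\tr\bW_i$, we have
\[
  M_n(\bmeta) - M_n(\bmeta_\dagger) = L_n(\btheta) := \frac1n \sum_{i=1}^n \ell_i(\btheta),
\]
where, with $u_i := \btheta^\tr \bW_i$,
\begin{align}
  \ell_i(\btheta)
  &:= \ln(1+a) + g(\ln Z_i + u_i) - g(\ln Z_i)
  \label{eq:ell1} \\
  &\phantom{:}= \ln(1+a) + (1-Z_i)u_i - Z_i(e^{u_i} - 1 - u_i).
  \label{eq:ell2}
\end{align}

By Eq.~\eqref{eq:model}, $\pr(Z \ge z \mid \bX) = e^{-z}$ for $z > 0$. Thus $Z$ is unit exponential and independent of $\bX$. As $(ze^{-z})' = (1-z)e^{-z}$, integration by parts gives
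\begin{equation}
  \label{eq:parts}
  \ex[(1-Z)f(Z)] = -\ex[Zf'(Z)]
\end{equation}
whenever $f(z)$ is a polynomial in $z$ and $\ln z$. In particular, $\ex[1-Z] = 0$ and $\ex[(1-Z)\ln Z] = -1$.

\subsection{Identifiability}

For consistency, the only assumption is Condition~2.1 of \citet{ReverbelSegers2026}.

\begin{condition}
  \label{cond:identifiability}
  If $\bb \in \reals^p$ and $\bb^\tr \bX = 0$ almost surely, then $\bb = \bm 0$.
\end{condition}

We use it through a Gram matrix, weighted so as to have bounded summands. Put $V_i := \min(Z_i,1)$ and let $\lambda_n \ge 0$ be the smallest eigenvalue of
\[
  \mQ_n := \frac1n \sum_{i=1}^n \frac{V_i\, \bW_i \bW_i^\tr}{1 + \norm{\bW_i}^2}.
\]

\begin{lemma}[Nondegeneracy]
  \label{lem:gram}
  Under Condition~\ref{cond:identifiability}, the matrix $\mQ := \ex[\mQ_1]$ is positive definite. If $2\kappa > 0$ denotes its smallest eigenvalue, then $\lambda_n \to 2\kappa$ almost surely.
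\end{lemma}

\section{A Global Bound on the Log-Likelihood Ratio}
\label{sec:bound}

The starting point is a weak form of Young's inequality for the exponential function.

\begin{lemma}
  \label{lem:exp}
  For $u \in \reals$ and $t \in [0,1]$, we have $e^u - 1 - u \ge t\abs{u} - t^2$.
\end{lemma}

The endpoints $t = 0$ and $t = 1$ are the bounds $g(u) \le -1$ and $g(u) \le -\abs{u}$ in Eq.~(5) of \citet{ReverbelSegers2026}. We gain by taking $t$ small and positive, since the loss $t^2$ is then of smaller order than the slope $t$.

The term $(1-Z_i)u_i$ in Eq.~\eqref{eq:ell2} need not be integrable, so we treat observations with large covariates separately. Given $t \in [0,1]$ and $R \in (0,\infty]$, let $A_i$ be the indicator of $\{\norm{\bX_i} \le R\}$ and set
\[
  \bS_i := \be + A_i (1-Z_i)\bW_i,
  \qquad
  T_i := t^2 Z_i + (1-A_i)\bigl(Z_i + 2\abs{\ln Z_i}\bigr).
\]
Neither quantity involves $\btheta$.

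\begin{lemma}[Finite-sample bound]
  \label{lem:bound}
  For every sample, every $t \in [0,1]$ and every $R \in (0,\infty]$,
  \[
    L_n(\btheta) \le \bar T_n - \bigl(t\lambda_n - \norm{\bar\bS_n}\bigr)\norm{\btheta},
    \qquad \btheta \in \Theta .
  \]
\end{lemma}

The data enter the right-hand side only through the three sample means $\bar T_n$, $\bar\bS_n$ and $\mQ_n$. Taking their limits gives the bound announced in the introduction.

\begin{proposition}[Asymptotic bound]
  \label{prop:bound}
  Assume Condition~\ref{cond:identifiability} and fix $t \in (0,1]$. There are events $E_n$, which almost surely occur for all large $n$, such that on $E_n$
  \begin{equation}
    \label{eq:cone}
    L_n(\btheta) \le 2t^2 - \kappa t \norm{\btheta},
    \qquad \btheta \in \Theta .
  \end{equation}
\end{proposition}

\section{Consistency}
\label{sec:consistency}

The first assertion below is Theorem~4.1 of \citet{ReverbelSegers2026}. The second is its almost sure counterpart.

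\begin{theorem}
  \label{thm:consistency}
  Suppose that the iid pairs $(Y_i,\bX_i)$ follow Eq.~\eqref{eq:model} with parameter $\bmeta_\dagger \in \Eta$ and that Condition~\ref{cond:identifiability} holds. If the estimators $\tilde\bmeta_n$ take values in $\Eta$ and satisfy
  \[
    M_n(\tilde\bmeta_n) \ge M_n(\bmeta_\dagger) - \delta_n
  \]
  with $\delta_n \pto 0$, then $\tilde\bmeta_n \pto \bmeta_\dagger$. If $\delta_n \to 0$ almost surely, then $\tilde\bmeta_n \to \bmeta_\dagger$ almost surely.
\end{theorem}

The same bound shows that the likelihood eventually attains its supremum.

\begin{corollary}[Existence and uniqueness]
  \label{cor:existence}
  Under Condition~\ref{cond:identifiability}, almost surely, $M_n$ has exactly one maximizer in $\Eta$ for all large $n$.
\end{corollary}

By the CMLE we mean any $\Eta$-valued estimator $\hat\bmeta_n = (\hat\alpha_n,\hat\bbeta_n)$ that equals the maximizer of $M_n$ whenever there is exactly one. This covers the convention of \citet{ReverbelSegers2026}. By the two results above, $\hat\bmeta_n \to \bmeta_\dagger$ almost surely.

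\section{Asymptotic Normality}
\label{sec:normality}

Theorem~5.1 of \citet{ReverbelSegers2026} requires the moment generating function of $\bX$ to be finite near the origin, and they suggest that less might do. The next theorem asks only that the Fisher information be finite.

\begin{theorem}
  \label{thm:normality}
  Suppose that the iid pairs $(Y_i,\bX_i)$ follow Eq.~\eqref{eq:model} with parameter $\bmeta_\dagger \in \Eta$, that Condition~\ref{cond:identifiability} holds, and that $\ex[\norm{\bX}^2] < \infty$. With $\gamma$ denoting Euler's constant, the matrix
  \[
    \Fi :=
    \begin{pmatrix}
      \ad^{-2}\bigl(\pi^2/6 + (1-\gamma)^2\bigr) & (1-\gamma)\ex[\bX]^\tr \\[1ex]
      (1-\gamma)\ex[\bX] & \ad^2 \ex[\bX\bX^\tr]
    \end{pmatrix}
  \]
  is positive definite, and the CMLE satisfies
  $\sqrt n\,(\hat\bmeta_n - \bmeta_\dagger) \dto \Normal(\bm 0, \Fi^{-1})$.
\end{theorem}

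Lemma~\ref{lem:bound} gives the rate $n^{-1/2}$ directly, while second moments make the largest covariate $o_{\pr}(\sqrt n)$. At the estimator, all the $u_i$ are therefore small at once, and the likelihood equation can be linearized without dominating any derivative on a fixed neighborhood. This use of the largest covariate is classical; compare the treatment of logistic regression in \citet{HjortPollard1993}, whose convexity method offers another way to the same conclusion.

\section{Conclusion}
\label{sec:conclusion}

A single inequality, Lemma~\ref{lem:bound}, accounts for the consistency of near-maximizers, the eventual existence of the CMLE, and its rate of convergence. In the proof of Theorem~\ref{thm:consistency}, independence between observations serves only to make three sample means converge. By the ergodic theorem, that result therefore remains true for a stationary ergodic sequence $(Y_i,\bX_i)$ whose marginal law satisfies Eq.~\eqref{eq:model} and Condition~\ref{cond:identifiability}.

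The method depends on the argument of $g$ being affine in $\btheta$, and it does not apply as it stands to the full generalized extreme value family. We have not reproved two separate results of \citet{ReverbelSegers2026} that the limit theorems turn out not to need: the abstract block version of Wald's theorem, and the existence of a maximizer at every sample size $n \ge p+1$.

\appendix

\section{Proofs for Section~\ref{sec:framework}}
\label{app:framework}

\begin{proof}[Proof of Lemma~\ref{lem:gram}]
The matrix $\mQ$ is positive semidefinite. If its quadratic form vanishes at $(a,\bb) \in \reals^{1+p}$, then $a\ln Z + \bb^\tr\bX = 0$ almost surely, because $V > 0$. Since $\ln Z$ has no atoms and is independent of $\bX$, this forces $a = 0$, and then $\bb = \bm 0$ by Condition~\ref{cond:identifiability}. Finally, $\abs{\lambda_n - 2\kappa} \le \norm{\mQ_n - \mQ} \to 0$ almost surely by the strong law of large numbers.
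\end{proof}

\section{Proofs for Section~\ref{sec:bound}}
\label{app:bound}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
For $s = \pm t$ we have $1+s \ge 0$, and so
\[
  e^u = e^s e^{u-s} \ge (1+s)e^{u-s} \ge (1+s)(1+u-s) = 1 + u + su - s^2 .
\]
Choose the sign for which $su = t\abs{u}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bound}]
Recall that $\ln(1+a) \le a = \btheta^\tr\be$. If $A_i = 1$, apply Lemma~\ref{lem:exp} in Eq.~\eqref{eq:ell2} to get
\[
  \ell_i(\btheta) \le a + (1-Z_i)u_i - tZ_i\abs{u_i} + t^2 Z_i .
\]
If $A_i = 0$, use Eq.~\eqref{eq:ell1} instead. The case $t = 1$ of Lemma~\ref{lem:exp} gives $g(\ln Z_i + u_i) \le -\abs{\ln Z_i + u_i} \le \abs{\ln Z_i} - \abs{u_i}$, while $-g(\ln Z_i) = Z_i - \ln Z_i$. Hence
\[
  \ell_i(\btheta) \le a - \abs{u_i} + Z_i + 2\abs{\ln Z_i}.
\]
As $tV_i \le \min(tZ_i,1)$, in both cases
\begin{equation}
  \label{eq:single}
  \ell_i(\btheta) \le \btheta^\tr\bS_i - tV_i\abs{u_i} + T_i .
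\end{equation}
Moreover, $\abs{u_i} \le \norm{\btheta}(1+\norm{\bW_i}^2)$, so that, for $\btheta \ne \bm 0$,
\[
  \frac1n\sum_{i=1}^n V_i\abs{u_i}
  \ge \frac1n\sum_{i=1}^n \frac{V_i u_i^2}{\norm{\btheta}(1+\norm{\bW_i}^2)}
  = \frac{\btheta^\tr\mQ_n\btheta}{\norm{\btheta}}
  \ge \lambda_n\norm{\btheta}.
\]
The outer inequality is trivial at $\btheta = \bm 0$. Now average Eq.~\eqref{eq:single} over $i$ and use $\btheta^\tr\bar\bS_n \le \norm{\btheta}\,\norm{\bar\bS_n}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bound}]
Let $C := \ex[Z + 2\abs{\ln Z}] < \infty$. Choose a finite $R$ so large that $q := \pr(\norm{\bX} > R)$ satisfies $q < \kappa t$ and $Cq < t^2$. Then $\bS$ and $T$ are integrable. By the independence of $Z$ and $\bX$ and the two identities following Eq.~\eqref{eq:parts},
\[
  \ex[\bS] = \be - (1-q)\be = q\be,
  \qquad
  \ex[T] = t^2 + Cq .
\]
The strong law of large numbers and Lemma~\ref{lem:gram} give, almost surely,
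\[
  \bar T_n \to t^2 + Cq < 2t^2,
  \qquad
  t\lambda_n - \norm{\bar\bS_n} \to 2\kappa t - q > \kappa t .
\]
In view of Lemma~\ref{lem:bound}, we may take $E_n := \{\bar T_n \le 2t^2,\ t\lambda_n - \norm{\bar\bS_n} \ge \kappa t\}$.
\end{proof}

\section{Proofs for Section~\ref{sec:consistency}}
\label{app:consistency}

\begin{proof}[Proof of Theorem~\ref{thm:consistency}]
Let $\tilde\btheta_n \in \Theta$ correspond to $\tilde\bmeta_n$ and fix $t \in (0,1]$. On the event $E_n \cap \{\delta_n \le t^2\}$, Eq.~\eqref{eq:cone} gives
\[
  -t^2 \le L_n(\tilde\btheta_n) \le 2t^2 - \kappa t\norm{\tilde\btheta_n},
  \qquad\text{whence}\qquad
  \norm{\tilde\btheta_n} \le 3t/\kappa .
\]
If $\delta_n \pto 0$, the probability of this event tends to one. Since $t$ is arbitrary and $\kappa$ does not depend on it, $\tilde\btheta_n \pto \bm 0$. If $\delta_n \to 0$ almost surely, the event almost surely occurs for all large $n$, and taking $t = 1, 1/2, 1/3, \ldots$ shows that $\tilde\btheta_n \to \bm 0$ almost surely. Both assertions follow by continuity of $\btheta \mapsto \bmeta$.
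\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:existence}]
Take $t = \min(1,\kappa/4)$ and work on $E_n \cap \{\lambda_n > 0\}$, which almost surely occurs for all large $n$. By Eq.~\eqref{eq:cone}, $L_n(\btheta) < 0 = L_n(\bm 0)$ when $\norm{\btheta} > 1/2$. The maximum of the continuous function $L_n$ over the ball $\{\norm{\btheta} \le 1/2\} \subset \Theta$ is therefore a global maximum. Since $\lambda_n > 0$, the vectors $\bW_1,\ldots,\bW_n$ span $\reals^{1+p}$. The Hessian
\[
  \nabla^2 L_n(\btheta) = -\frac{\be\be^\tr}{(1+a)^2} - \frac1n\sum_{i=1}^n Z_i e^{u_i}\,\bW_i\bW_i^\tr
\]
is thus negative definite throughout the convex set $\Theta$, and the maximizer is unique.
\end{proof}

\section{Proofs for Section~\ref{sec:normality}}
\label{app:normality}

\begin{proof}[Proof of Theorem~\ref{thm:normality}]
Take $R = \infty$, so that $\bS_i = \be + (1-Z_i)\bW_i$ and $T_i = t^2Z_i$. Since $Z$ is independent of $\bX$ and $\ex[\norm{\bX}^2] < \infty$, both $\norm{\bS}^2$ and $(1+Z)\norm{\bW}^2$ are integrable. Put
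\[
  \mJ := \be\be^\tr + \ex[Z\bW\bW^\tr].
\]
As $V \le Z$, the difference $\mJ - \mQ$ is positive semidefinite, so $\mJ$ is positive definite by Lemma~\ref{lem:gram}.

\emph{Step 1: the score.}
For fixed $\bX$, the vector $\bW$ is a function of $Z$ with $Z\,\partial\bW/\partial Z = \be$. Apply Eq.~\eqref{eq:parts}, conditionally on $\bX$, to the entries of $\bW$ and of $(1-Z)\bW\bW^\tr$. This gives $\ex[(1-Z)\bW] = -\be$ and
\begin{align*}
  \ex[(1-Z)^2\bW\bW^\tr]
  &= \ex[Z\bW\bW^\tr] - \ex\bigl[(1-Z)(\be\bW^\tr + \bW\be^\tr)\bigr] \\
  &= \ex[Z\bW\bW^\tr] + 2\be\be^\tr .
\end{align*}
Hence $\bS$ has mean zero and covariance matrix $\mJ$. By the central limit theorem, $\sqrt n\,\bar\bS_n \dto \Normal(\bm 0,\mJ)$.

\emph{Step 2: the rate.}
Let $\hat\btheta_n = (\hat a_n,\hat\bb_n)$ correspond to $\hat\bmeta_n$, and put
\[
  t_n := \bigl(\norm{\bar\bS_n} + n^{-1/2}\bigr)/\kappa = O_{\pr}(n^{-1/2}).
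\]
With probability tending to one, $t_n \le 1$, $\lambda_n \ge \kappa$, and $\hat\btheta_n$ maximizes $L_n$. We work on this event from now on. Lemma~\ref{lem:bound} holds for every sample and every $t \in [0,1]$, so we may apply it with $t = t_n$:
\[
  0 \le L_n(\hat\btheta_n) \le t_n^2\bar Z_n - n^{-1/2}\norm{\hat\btheta_n}.
\]
Therefore $\norm{\hat\btheta_n} \le \sqrt n\,t_n^2\bar Z_n = O_{\pr}(n^{-1/2})$. For every $\varepsilon > 0$, a union bound and Markov's inequality give
\[
  \pr\Bigl(\max_{i\le n}\norm{\bW_i} > \varepsilon\sqrt n\Bigr)
  \le \varepsilon^{-2}\ex\bigl[\norm{\bW}^2\,\mathbf 1\{\norm{\bW} > \varepsilon\sqrt n\}\bigr] \to 0 .
\]
Writing $\hat u_i := \hat\btheta_n^\tr\bW_i$, we conclude that $\max_{i\le n}\abs{\hat u_i} \pto 0$.

\emph{Step 3: the likelihood equation.}
Let $\varphi(u) := (e^u-1)/u$, with $\varphi(0) := 1$. Since $\Theta$ is open, the gradient of $L_n$ vanishes at $\hat\btheta_n$:
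\[
  \bm 0 = \frac{\be}{1+\hat a_n} + \frac1n\sum_{i=1}^n (1 - Z_ie^{\hat u_i})\bW_i
  = \bar\bS_n - \mJ_n\hat\btheta_n,
\]
where
\[
  \mJ_n := \frac{\be\be^\tr}{1+\hat a_n} + \frac1n\sum_{i=1}^n \varphi(\hat u_i)\,Z_i\bW_i\bW_i^\tr .
\]
Replacing every $\varphi(\hat u_i)$ by $1$ changes $\mJ_n$, in norm, by at most
\[
  \max_{i\le n}\abs{\varphi(\hat u_i)-1}\cdot\frac1n\sum_{i=1}^n Z_i\norm{\bW_i}^2 = o_{\pr}(1).
\]
As $\hat a_n \pto 0$, the law of large numbers gives $\mJ_n \pto \mJ$. By Step~1 and Slutsky's lemma, $\sqrt n\,\hat\btheta_n \dto \Normal(\bm 0,\mJ^{-1})$.

\emph{Step 4: the original coordinates.}
Let $\mD := \diag(\ad^{-1},\ad\mI_p)$, with $\mI_p$ the identity matrix. By the definition of $\btheta$,
\[
  \hat\bmeta_n - \bmeta_\dagger = \diag(\ad,\hat\alpha_n^{-1}\mI_p)\,\hat\btheta_n ,
\]
and the matrix on the right converges in probability to $\mD^{-1}$. It follows that
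\[
  \sqrt n\,(\hat\bmeta_n - \bmeta_\dagger) \dto \Normal\bigl(\bm 0,(\mD\mJ\mD)^{-1}\bigr).
\]
The standard values $\ex[Z\ln Z] = \Gamma'(2) = 1-\gamma$ and $\ex[Z(\ln Z)^2] = \Gamma''(2) = \pi^2/6 - 1 + (1-\gamma)^2$ yield
\[
  \mJ =
  \begin{pmatrix}
    \pi^2/6 + (1-\gamma)^2 & (1-\gamma)\ex[\bX]^\tr \\[1ex]
    (1-\gamma)\ex[\bX] & \ex[\bX\bX^\tr]
  \end{pmatrix}.
\]
Thus the positive definite matrix $\mD\mJ\mD$ equals $\Fi$.
\end{proof}

\end{document}
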